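# EFFICIENCY BOUNDS FOR SMOOTH TIME SERIES MODELS WITH SMALL EXOGENOUS MEASUREMENT ERRORS OF ARBITRARY SERIAL PATTERN

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a time series model can be estimated when every observation carries an additive error that is independent of the process but may follow any serial or seasonal pattern. The errors are bounded by $n^{-\gamma}$ and have a negligible sample mean, where $1/(2K+2)<\gamma<1/(2K)$ for an integer $K\ge1$. We obtain the exact local asymptotic minimax MSE, over all estimators, in parametric and semiparametric local models whose true law is a rapidly mixing Markov process with a smooth positive transition density. The errors cost exactly the information in the directions that change the joint cumulants of orders $2,\dots,K$. In smooth moment condition models satisfying a rank condition, a reweighted GMM estimator attains the bound. In ARMA models with a smooth positive innovation density of finite variance, the bound has a closed form, and it is finite for every $K$ unless the innovations are Gaussian. Finally, for an AR(1) process with logistic innovations and errors bounded by any fixed constant, the minimax rate is $(\log n)/\sqrt n$.

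*Keywords:* Measurement Error, Moment Conditions, Robustness, Semiparametric Efficiency, Strong Mixing.

*JEL Classification Numbers:* C14, C22.

## 1. Introduction

Economic time series are measured with error, and the errors are rarely white noise. Interpolation, revision and residual seasonality leave errors whose dependence over time is unknown. Evdokimov, Kitamura, and Otsu (2009) look for an estimator that is robust to such errors and also efficient. Following Beran (1977), they represent the errors by a Hellinger neighborhood, of radius $r\sqrt{M/n}$, around the law of a data block of length $M$. Heuristically, white noise of size $\delta$ moves a smooth block law by about $\sqrt M\delta^2$, so these neighborhoods accommodate errors up to size $n^{-1/4}$. The present paper models the errors directly and asks what can be achieved when they are larger.

Let $(X_t)_{t\in\mathbb Z}$ be a stationary $\mathbb R^d$-valued process with law $P$. The econometrician observes

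$$Y_t=X_t+e_t,\qquad t=1,\dots,n.\tag{1.1}$$

The errors are independent of $X$. We treat them as an unknown deterministic sequence, so that random errors are covered by conditioning. A leading model for $P$ is

$$E[g(X_t,\dots,X_{t+w},\theta_0)]=0,\qquad \theta_0\in\Theta,\tag{1.2}$$

but the theory also covers parametric and other semiparametric models.

Suppose the errors are bounded by $n^{-\gamma}$, $0<\gamma<1/2$, and have a negligible sample mean. Suppose also that $P$ is a smooth, rapidly mixing Markov law of some finite order. Our main result is that, apart from the points $\gamma=1/4,1/6,1/8,\dots$, which we do not treat, the local minimax MSE is a step function of $\gamma$, constant between these points. We identify its value on every step. For (1.2), under smoothness and rank conditions, a feasible estimator attains this value and has no asymptotic bias under any admissible error sequence.

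For smooth ARMA models, the Fisher information on the $K$-th step is multiplied by $1-B_{K-1}/\sigma^2$. Here $\sigma^2$ is the innovation variance and $B_{K-1}$ is a Bhattacharyya bound. This factor is positive for all non-Gaussian innovations, so root-$n$ accuracy survives errors that vanish at any polynomial rate. In the logistic AR(1) model the errors need not vanish at all: bounded errors cost exactly one factor of $\log n$.

The closest earlier work is Evdokimov and Zeleneev (2023), which builds on the small-error expansions of Chesher (1991). For IID data, they subtract derivatives of the moment function of orders $2,\dots,K$, with estimated coefficients, and obtain root-$n$ inference when the errors are $o(n^{-1/(2K+2)})$. Our estimator adapts that correction to dependent data and nonstationary errors. Its weighting matrix has the form found by Armstrong and Kolesár (2021) for local misspecification.

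Other ideas used here also have precedents. Projecting a score off higher derivatives of the likelihood is a known remedy for incidental parameters (Waterman and Lindsay, 1996; Bonhomme, Jochmans, and Weidner, 2024). Non-Gaussianity has long been used for identification (Reiersøl, 1950; Giannakis and Mendel, 1989), and it governs higher-order orthogonality in Mackey, Syrgkanis, and Zadik (2018). Bickel and Ritov (1987) derive the efficiency bound for a linear IID model with Gaussian errors. For time series observed without error, Sueishi (2026) shows that optimal GMM attains the semiparametric bound.

To our knowledge, the lower bound proved here, its sharpness, and the results for linear processes are new. There are two main difficulties. First, the least favorable errors need not leave the data contiguous to the model, so the usual likelihood expansion is unavailable. Second, arbitrary serial dependence creates infinitely many bias terms, which an optimal estimator must cancel simultaneously.

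## 2. The Estimator

Let $T$ be the shift, $(T^tx)_j=x_{t+j}$. A function of the sequence $x$ is *local* if it depends on finitely many dates. A multi-index $\alpha$ assigns nonnegative integers to finitely many coordinates $x_{t,i}$, and $|\alpha|$, $\alpha!$, $x^\alpha$ and $\partial^\alpha$ have their usual meaning. Write $\beta\sim\alpha$ if $\beta$ is a time translate of $\alpha$. Let $\mathcal A_K$ be the set of multi-indices with $2\le|\alpha|\le K$ whose first date is $0$. For a smooth local $f$, define

$$\nabla_\alpha f=\sum_{\beta\sim\alpha}\partial^\beta f,\qquad \lambda_\alpha(f)=E[\nabla_\alpha f(X)].$$

Only finitely many of these are nonzero. The number $\lambda_\alpha(f)$ measures the bias that the joint error moment indexed by $\alpha$ induces in a sample mean of $f$.

Regard $g$ in (1.2) as a local function and put

$$\bar g(\theta)=\frac1n\sum_t g(T^tY,\theta),\qquad \hat\Lambda_\alpha(\theta)=\frac1n\sum_t\nabla_\alpha g(T^tY,\theta).$$

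Sample sums run over the $t$ for which all arguments have dates in $\{1,\dots,n\}$. Let $\tilde\theta$ minimize $|\bar g(\theta)|$. With $M=\lceil\log n\rceil$, let $\hat\Omega$ be the average outer product of the block sums $M^{-1/2}\sum_{t=j}^{j+M-1}g(T^tY,\tilde\theta)$. Set $b_n=n^{-1/(2K+2)}/\log n$. The estimator is

$$\hat\theta=\operatorname*{argmin}_{\theta\in\Theta}\ \bar g(\theta)'\Big[\hat\Omega+n\sum_{\alpha\in\mathcal A_K}b_n^{2|\alpha|}\hat\Lambda_\alpha(\theta)\hat\Lambda_\alpha(\theta)'\Big]^{-1}\bar g(\theta).\tag{2.1}$$

For $K=1$ this is optimally weighted GMM. For $K\ge2$ it discounts the directions in which errors can move the moments.

Write $G=E[\partial g(X,\theta_0)/\partial\theta']$, and let $\Omega$ be the long-run variance of $g(T^tX,\theta_0)$. Let $\Lambda$ have columns $\lambda_\alpha(g(\cdot,\theta_0))$, for the $\alpha\in\mathcal A_K$ with dates in $\{0,\dots,w\}$. It need not have full rank. Define the symmetric matrix $\Pi$ by

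$$v'\Pi v=\min_c\,(v-\Lambda c)'\Omega^{-1}(v-\Lambda c).$$

## 3. Main Results

**Definition 3.1.** For $\delta>0$, let $\mathcal E_n(\delta)$ be the set of all $(e_1,\dots,e_n)$ such that $\max_t|e_t|\le\delta$ and $|\sum_te_t|\le\delta\sqrt n$.

Except in Section 4.2, we fix an integer $K\ge1$ and use $\mathcal E_n=\mathcal E_n(n^{-\gamma})$, where

$$\frac1{2K+2}<\gamma<\frac1{2K}.\tag{3.1}$$

Two remarks explain the definition.

(1) The errors need not be stationary or mixing. They may be periodic, and their scale may change over time. The restriction on their sum only rules out a systematic error in the level.

(2) The interval in (3.1) is open, so constant and logarithmic factors in the size of the errors are immaterial. In particular, weakly dependent centered Gaussian errors of scale $n^{-\gamma}$ are covered.

**Assumption 3.1.** *Under $P$ the process is strictly stationary, and its strong mixing coefficients decay faster than every power.*

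**Assumption 3.2.** *In model (1.2):*

- **(i)** *$\Theta$ is compact and convex, and $\theta_0$ is interior and is the unique solution of (1.2).*
- **(ii)** *The derivatives $\partial_x^\alpha g$, $|\alpha|\le K+1$, and $\partial_\theta\partial_x^\alpha g$, $|\alpha|\le K$, exist and are continuous. At $(x+a,\theta)$, for all small $a$ and all $\theta$, they are bounded by $\sum_{j=0}^w\bar M(x_j)$, where $E\bar M(X_0)^r<\infty$ for some $r>4$.*
- **(iii)** *$G$ has full column rank and $\Omega$ is positive definite.*

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold and $G'\Pi G$ is nonsingular. Then, along every choice of error sequences in $\mathcal E_n$,*

$$\sqrt n(\hat\theta-\theta_0)=-(G'\Pi G)^{-1}G'\Pi\frac1{\sqrt n}\sum_tg(T^tX,\theta_0)+o_P(1)\ \to_d\ N\big(0,(G'\Pi G)^{-1}\big).$$

The optimality theory needs a further condition. It concerns only the true law, and the model need not impose it.

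**Assumption 3.3.** *Under $P$ the process is Markov of some order $q\ge0$, with a positive $C^K$ transition density $p(x_{-q},\dots,x_0)$. For every $r<\infty$ there is $\epsilon>0$ such that*

$$\max_{|\alpha|\le K}\ \sup_{|a|\le\epsilon}\frac{|\partial^\alpha p(X-a)|}{p(X)}\in L^r(P).$$

For example, stationary autoregressions with Gaussian, logistic or Student innovations satisfy this for all $K$. For a finitely supported sequence $a$, the law of $X+a$ has $P$-density

$$\varrho_a(x)=\prod_t\frac{p(T^t(x-a))}{p(T^tx)}.$$

Put $D_\alpha=\partial_a^\alpha\varrho_a|_{a=0}$. Each $D_\alpha$ is a local function in $L^4(P)$.

For local $f,f'\in L^4(P)$, let

$$\langle f,f'\rangle=\sum_{t\in\mathbb Z}\operatorname{Cov}(f,f'\circ T^t),\qquad Z_n(f)=\frac1{\sqrt n}\sum_t\{f(T^tX)-Ef\}.$$

Let $\mathcal H$ be the Hilbert space obtained by discarding null elements and completing. For $s\in\mathcal H$, put $Z_n(s)=Z_n(f_{k_n})$, where the $f_k$ are local, $f_k\to s$, and $k_n\to\infty$ slowly. By the mixing central limit theorem (Ibragimov, 1962), $Z_n$ converges, with its second moments, to a centered Gaussian process $Z$ with covariance $\langle\cdot,\cdot\rangle$. A sequence of laws $Q_n$ *has score $s$* if

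$$\log\frac{dQ_n}{dP}=Z_n(s)-\tfrac12\|s\|^2+o_P(1).$$

For a law of $(X_1,\dots,X_n)$, the density is taken with respect to the corresponding marginal of $P$.

**Definition 3.3.** A *local model* consists of a linear space $\mathcal T\subset\mathcal H$ and, for each $s\in\mathcal T$, laws $P_{n,s}$ of $(X_1,\dots,X_n)$ with score $s$ and real parameter values $\tau_{n,s}$. We require $\sqrt n(\tau_{n,s}-\tau_0)\to\dot\tau(s)$ for a linear functional $\dot\tau$.

Let $\mathcal N_K$ be the closed span of $\{D_\alpha:\alpha\in\mathcal A_K\}$, and define, with $\min\emptyset=\infty$,

$$V_K=\min\big\{\|\psi\|^2:\ \langle\psi,s\rangle=\dot\tau(s)\text{ for all }s\in\mathcal T,\ \ \psi\perp\mathcal N_K\big\}.$$

Our main result follows.

**Theorem 3.4.** *Suppose that Assumptions 3.1 and 3.3 and condition (3.1) hold. Then in every local model:*

**(i)** *Every sequence of estimators $\hat\tau_n$ satisfies*

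$$\sup_{I,\kappa}\ \liminf_{n\to\infty}\ \max_{s\in I}\ \sup_{e\in\mathcal E_n}E_{P_{n,s}}\big[\kappa\wedge n(\hat\tau_n(X+e)-\tau_{n,s})^2\big]\ \ge\ V_K,$$

*where $I$ ranges over finite subsets of $\mathcal T$ and $\kappa$ over $(0,\infty)$.*

**(ii)** *If $V_K<\infty$, there are estimators such that $\sqrt n(\hat\tau_n-\tau_{n,s})\to_dN(0,V_K)$ under every $P_{n,s}$ and along every choice of error sequences in $\mathcal E_n$. They attain equality in (i).*

**Corollary 3.5.** *Suppose that Assumptions 3.1–3.3 and (3.1) hold, and let $\tau(\theta)$ be differentiable at $\theta_0$ with gradient $\tau_\theta$. The stationary ergodic laws that satisfy the moment restriction contain a local model for $\tau(\theta)$ with*

$$V_K=\min\{a'\Omega a:\ G'a=\tau_\theta,\ \Lambda'a=0\}.$$

*If $G'\Pi G$ is nonsingular, then $V_K=\tau_\theta'(G'\Pi G)^{-1}\tau_\theta$, and $\tau(\hat\theta)$ attains the bound.*

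Discussion:

(1) $V_1$ is the classical efficiency bound, so for $\gamma>1/4$ robustness is free. For $\gamma<1/4$ it is free only if the classical efficient influence function is orthogonal to $\mathcal N_K$. If $V_K=\infty$, no estimator has bounded local risk at the root-$n$ scale.

(2) Let $\varphi$ be the characteristic function of $X$. Then $E[e^{i\omega\cdot X}D_\alpha]=(i\omega)^\alpha\varphi(\omega)$. A perturbation in direction $D_\alpha$ therefore adds one monomial to $\log\varphi$, that is, it changes one joint cumulant. The theorem says that the errors make these directions of orders $2,\dots,K$ unusable and cost nothing else.

(3) The least favorable errors in the proof are stationary, centered and finitely dependent. Knowing that the errors are of this kind, with unknown range of dependence, would not lower the bound.

(4) As usual in local theory, the estimator in Theorem 3.4 (ii) may depend on $P$. The estimator (2.1) does not. Both use $K$, so a bound on the size of the errors is required. Errors that depend on $X$ are not covered.

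The proof of Theorem 3.4 has three steps. Lemma 5.1 shows that a sample mean of $f$ is unaffected by the errors if $\lambda_\alpha(f)=0$ for all $\alpha\in\mathcal A_K$. Lemma 5.2 shows that such functions are dense in $\mathcal N_K^\perp$. Lemma 5.3 shows that, behind a common background noise, errors can imitate any finite combination of the $D_\alpha$, with either sign.

## 4. Linear Processes

### 4.1. Small errors

Consider an ARMA model $X_t=A_\theta(\mathsf L)\varepsilon_t$, where $\mathsf L$ is the lag operator and $\theta$ collects the coefficients. At $\theta_0$, the two lag polynomials have full degree, no common zero, and no zero in the closed unit disc. The innovations are IID with mean zero, variance $\sigma^2<\infty$ and density $p$. We assume that $p$ satisfies Assumption 3.3 with $q=0$.

Put $\ell_k=(-1)^kp^{(k)}/p$ and $\mathcal I=E\ell_1(\varepsilon)^2$. Define vectors $c_j$ by $\partial_\theta\log A_{\theta_0}(z)=\sum_{j\ge1}c_jz^j$, and let $\Gamma=\sum_jc_jc_j'$, which is positive definite. The model is locally asymptotically normal (Kreiss, 1987): the laws at $\theta_0+h/\sqrt n$ have score

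$$\sum_{j\ge1}(h'c_j)\,\ell_1(\varepsilon_0)\,\varepsilon_{-j}.\tag{4.1}$$

The information without errors is thus $\mathcal I\sigma^2\Gamma$. Let $B_0=0$, and let $B_k$ be the $(1,1)$ entry of the inverse of $(E\ell_i\ell_j)_{1\le i,j\le k}$. This is the $k$-th bound of Bhattacharyya (1946) for the location of $p$.

**Theorem 4.1.** *Under these conditions and (3.1), both conclusions of Theorem 3.4 hold for any differentiable $\tau(\theta)$ with $\tau_\theta\ne0$, with*

$$V_K=\frac{\tau_\theta'\,\Gamma^{-1}\tau_\theta}{\mathcal I\,(\sigma^2-B_{K-1})}.$$

*For $K\ge2$, $V_K$ is finite if and only if $p$ is not Gaussian. The value is unchanged if nuisance scores that are functions of $\varepsilon_0$ alone are added to the model.*

For $1/6<\gamma<1/4$ the information is $(\mathcal I\sigma^2-1)\Gamma$. The errors therefore remove exactly the information $\Gamma$ of the Gaussian model. The loss can be large. With logistic innovations, the fraction of information retained is $1-9/\pi^2\approx0.088$ for $K=2,3$, and about $0.029$ for $K=4,5$.

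### 4.2. Errors of fixed size

In the logistic case $V_K$ grows only like $K^2$. Letting $K$ grow like $\log n$ then handles errors that do not shrink.

**Theorem 4.2.** *Let $X_t=\theta X_{t-1}+\varepsilon_t$ be stationary, with $\theta$ in a nondegenerate compact interval $\Theta\subset(-1,1)$. Fix any $\delta>0$. The suprema below are over $\theta\in\Theta$ and all $e$ with $\max_t|e_t|\le\delta$.*

**(i)** *If the innovations are standard logistic, there is an estimator, depending only on $\Theta$ and $\delta$, such that*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup\ \Pr\big\{|\hat\theta_n-\theta|>C(\log n)/\sqrt n\big\}=0.$$

**(ii)** *If the innovations are standard logistic, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup\ \Pr\big\{|\hat\theta_n-\theta|>c(\log n)/\sqrt n\big\}\ge1/4.$$

**(iii)** *If the innovations are Gaussian, the inequality in (ii) holds with the threshold $c/\log n$.*

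## 5. Appendix

**Notation.** $C$ is a generic constant. $\|\cdot\|_r$ is the $L^r$ norm, and $\|\cdot\|_{TV}$ is the total variation norm. The symbol $*$ denotes convolution, and "w.p.a.1" means with probability approaching one.

Let $\mathcal L$ be the set of smooth local functions that are bounded together with all their derivatives. For functions of a fixed set of dates, the mixing covariance inequality bounds $\|f\|$ and $\sup_n\|Z_n(f)\|_2$ by $C\|f\|_4$. Hence $\mathcal L$ is dense in $\mathcal H$.

For $L>0$, let $\chi=\chi_L$ be a smooth function that equals $e^y$ for $y\le L$, is constant for $y\ge L+1$, and satisfies $0\le\chi'(y)\le e^y$. If $Q_n$ has score $s$, its densities are uniformly integrable and its singular part vanishes asymptotically. Therefore, for $f\in\mathcal L$,

$$\limsup_n\big\|Q_n-\chi\big(Z_n(f)-\tfrac12\|f\|^2\big)P\big\|_{TV}\to0\quad\text{as }L\to\infty\text{ and then }f\to s.\tag{5.1}$$

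Differentiating $E f(T^t(X+a))=E[f(T^tX)\varrho_a]$ at $a=0$ and summing over $t$ gives

$$\lambda_\alpha(f)=\langle f,D_\alpha\rangle.\tag{5.2}$$

Under Assumption 3.3 this holds for $f\in\mathcal L$, and for $f=g(\cdot,\theta_0)$ if Assumption 3.2 also holds. Auxiliary lemmas are collected in Section 6.

### 5.1. Key Lemmas

Extend $e$ by zeros and put $m_\alpha=(n\,\alpha!)^{-1}\sum_{t\in\mathbb Z}(T^te)^\alpha$. Then $m_\beta=m_\alpha$ for $\beta\sim\alpha$, and $|m_\alpha|\le\delta^{|\alpha|}$ on $\mathcal E_n(\delta)$.

**Lemma 5.1.** *Suppose that Assumption 3.1 holds. Let $f$ be local and $C^{k+1}$, and let its derivatives at $X+a$, for small $a$, be dominated by a variable in $L^4$. Then, uniformly over $e\in\mathcal E_n(\delta)$ and small $\delta$,*

$$\Big\|\frac1n\sum_t\{f(T^tY)-f(T^tX)\}-\sum_{\alpha\in\mathcal A_k}m_\alpha\lambda_\alpha(f)\Big\|_2\le C\big(\delta^{k+1}+\delta n^{-1/2}\big).$$

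**Proof.** By Taylor's theorem, the sample mean equals

$$\sum_{1\le|\beta|\le k}\frac1{n\,\beta!}\sum_t\partial^\beta f(T^tX)(T^te)^\beta$$

up to $O(\delta^{k+1})$ in $L^2$. The autocovariances of $\partial^\beta f(T^tX)$ are absolutely summable, so replacing these variables by their means costs $O(\delta n^{-1/2})$. What remains is $\sum_\beta m_\beta E\partial^\beta f$, up to end effects of order $\delta/n$. The terms with $|\beta|=1$ are $O(\delta n^{-1/2})$ by Definition 3.1. Grouping the other terms by translation class gives the result. ∎

**Lemma 5.2.** *Suppose that Assumptions 3.1 and 3.3 hold. Then*

$$\mathcal K=\{f\in\mathcal L:\lambda_\alpha(f)=0\text{ for all }\alpha\in\mathcal A_K\}$$

*is dense in $\mathcal N_K^\perp$.*

**Proof.** By (5.2), $\mathcal K\subset\mathcal N_K^\perp$. Take $\psi\perp\mathcal N_K$ and $f\in\mathcal L$. With the functions $F_\alpha$ of Lemma 6.1, put

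$$f^\circ=f-\sum_{\alpha\in\mathcal A_K}\lambda_\alpha(f)F_\alpha.$$

The sum is finite, and $f^\circ\in\mathcal K$. By (5.2), $\lambda_\alpha(f)=\langle f-\psi,D_\alpha\rangle$. Apply (6.1) to the $F_\alpha$, and then its adjoint form to the $D_\alpha$:

$$\|f^\circ-f\|^2\le C\sum_\alpha\langle f-\psi,D_\alpha\rangle^2\le C\|f-\psi\|^2.$$

Letting $f\to\psi$ gives $f^\circ\to\psi$. ∎

**Lemma 5.3.** *Suppose that Assumptions 3.1 and 3.3 hold. Let $u=\sum c_\alpha D_\alpha$ be a finite combination over $\mathcal A_K$, let $A>0$, and put $\eta=n^{-1/(2K)}$. There are laws $\mu_{n,z}$, $|z|\le A$, of finitely supported sequences $e$ with the following properties.*

**(i)** *Under $\mu_{n,z}$, $\ \max_t|e_t|+n^{-1/2}|\sum_{t=1}^ne_t|=O_P(\eta\log n)$.*

**(ii)** *If $Q_n$ has score $s$ and $Q_n'$ has score $s+zu$, then $\|Q_n*\mu_{n,z}-Q_n'*\mu_{n,0}\|_{TV}\to0$.*

**Proof.** 1. Let $\{0,\dots,l\}$ contain the dates of all multi-indices in $u$, and call a sequence supported there a *patch*. Define a signed measure $\nu_n$ on patches by letting $\int h\,d\nu_n$ be $\sum c_\alpha\partial^\alpha h(0)$, with every derivative replaced by a forward difference quotient of step $\eta$. For $h\in C^K$,

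$$\int h\,d\nu_n=\sum_\alpha c_\alpha\times\big(\text{an average of }\partial^\alpha h(a)\text{ over }|a|\le K\eta\big).\tag{5.3}$$

Since $|\alpha|\ge2$, the measure $\nu_n$ has zero mass and zero mean. Also $\|\nu_n\|_{TV}\le C\eta^{-K}=C\sqrt n$. Let $\bar\nu_n$ be the sum of $|\nu_n|$ and its image under $a\mapsto-a$.

Write $a^t$ for the patch $a$ moved to start at date $t$. For a measure $\nu$ on patches, let $\nu^\sharp$ be $n^{-1/2}$ times the sum of its images under $a\mapsto a^t$, for $1-l\le t\le n$. Let $\mu_{n,z}$ be the compound Poisson law with the nonnegative intensity $(A\bar\nu_n+z\nu_n)^\sharp$.

The number of patches starting at each date is Poisson with bounded mean, and each patch has size at most $K\eta$. Hence $\max_t|e_t|=O_P(\eta\log n)$. The sum $\sum_{t=1}^ne_t$ has mean zero and variance $O(n\eta^2)$. This proves (i). Since $\nu_n$ has zero mass, we also have, in total variation,

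$$\frac{d}{dz}\mu_{n,z}=\nu_n^\sharp*\mu_{n,z}.$$

2. Fix $f,f'\in\mathcal L$, which will approximate $s$ and $u$. For $y$ between $0$ and $z$, put

$$f_y=f+(z-y)f',\qquad W_y=Z_n(f_y)-\tfrac12\|f_y\|^2,\qquad\rho_y=\chi(W_y).$$

The signed measure $(\rho_yP)*\nu_n^\sharp$ has $P$-density

$$\mathcal G\rho_y(x)=n^{-1/2}\sum_{t=1-l}^n\int\rho_y(x-a^t)\,\varrho_a(T^tx)\,\nu_n(da).$$

Differentiate $(\rho_yP)*\mu_{n,y}$ in $y$. Convolution with a probability law does not increase total variation, so

$$\big\|(\rho_zP)*\mu_{n,z}-(\rho_0P)*\mu_{n,0}\big\|_{TV}\le\Big|\int_0^zE\,|\partial_y\rho_y+\mathcal G\rho_y|\,dy\Big|.\tag{5.4}$$

The expectation is under $P$. The background noise no longer appears, which is why no contiguity of the contaminated laws is needed.

3. Put $\Delta_a(x)=\sum_{j\in\mathbb Z}\{f_y(T^j(x-a))-f_y(T^jx)\}$. This is a finite sum, bounded together with its derivatives in $a$. Except for a bounded number of $t$ near the ends,

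$$\rho_y(x-a^t)=\chi\big(W_y+n^{-1/2}\Delta_a(T^tx)\big)=\chi(W_y)+n^{-1/2}\chi'(W_y)\Delta_a(T^tx)+R_t(a,x).$$

The remainder $R_t$ and its $a$-derivatives up to order $K$ are uniformly $O(1/n)$. By Assumption 3.3 and Hölder's inequality, the $a$-derivatives of $\varrho_a$ up to order $K$ are dominated in $L^4$ near $a=0$. Hence, by (5.3), the remainders and the end terms contribute $O(n^{-1/2})$ to $\mathcal G\rho_y$ in $L^1$.

By (5.3) and dominated convergence, $u_n=\int\varrho_a\,\nu_n(da)\to u$ in $L^4$. Since $Eu_n=0$, the first term contributes $\chi(W_y)Z_n(u)+o_{L^1}(1)$.

In the same way $h_n=\int\Delta_a\varrho_a\,\nu_n(da)$ converges in $L^1$. Because $E[\varrho_af_y(T^j(X-a))]=Ef_y$, we have $Eh_n=-\langle f_y,u_n\rangle$. The ergodic theorem now gives

$$\mathcal G\rho_y=\chi(W_y)Z_n(u)-\chi'(W_y)\langle f_y,u\rangle+o_{L^1}(1).$$

On the other hand, $\partial_y\rho_y=\chi'(W_y)\{\langle f_y,f'\rangle-Z_n(f')\}$.

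4. Let $n\to\infty$ and then $L\to\infty$. The integrand in (5.4) converges boundedly at each stage, and its limit is

$$E\Big[e^{Z(f_y)-\|f_y\|^2/2}\,\big|Z(u-f')-\langle f_y,u-f'\rangle\big|\Big].$$

Under the exponential tilt, the variable in absolute value is $N(0,\|u-f'\|^2)$. So (5.4) is at most $|z|\,\|u-f'\|$ in the limit. Finally let $f\to s$ and $f'\to u$, and apply (5.1) to $\rho_z$ and $\rho_0$. ∎

### 5.2. Proof of Theorem 3.2

Put $\delta=n^{-\gamma}$. By Assumption 3.2 (ii), replacing $X$ by $Y$ changes $\bar g$ and its $\theta$-derivative by $O_P(\delta)$, uniformly on $\Theta$. The uniform ergodic theorem and the rank of $G$ give $\tilde\theta-\theta_0=O_P(\delta)$.

The block sums in $\hat\Omega$ therefore differ from those at $(X,\theta_0)$ by $O_P(\sqrt M\delta)$ in root mean square. The average outer product of the latter has mean $\Omega+o(1)$ and variance $O(M^3/n)$. Hence $\hat\Omega\to_P\Omega$.

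Let $\hat\Lambda(\theta)$ have columns $\hat\Lambda_\alpha(\theta)$, and put $R=\operatorname{diag}(b_n^{|\alpha|})$ and $v(\theta,z)=\sqrt n\{\bar g(\theta)-\hat\Lambda(\theta)Rz\}$. Then $n$ times the criterion in (2.1) equals $\min_zS(\theta,z)$, where

$$S(\theta,z)=v(\theta,z)'\hat\Omega^{-1}v(\theta,z)+|z|^2.$$

Write $\xi_n=Z_n(g(\cdot,\theta_0))$ and $m=(m_\alpha)$. Lemma 5.1 and (3.1) give $\sqrt n\,\bar g(\theta_0)=\xi_n+\sqrt n\Lambda m+o_P(1)$.

Next apply Lemma 5.1 to $\nabla_\alpha g$, with $k=K-|\alpha|$. Since $\nabla_\beta\nabla_\alpha=\sum_{\beta'\sim\beta}\nabla_{\alpha+\beta'}$, the vector $\lambda_\beta(\nabla_\alpha g)$ is a finite sum of columns of $\Lambda$ of order $|\alpha|+|\beta|$. Thus $\hat\Lambda(\theta_0)=\Lambda U+\Xi$. Here $U-I$ has entries $O(\delta^{|\zeta|-|\alpha|})$ at positions $(\zeta,\alpha)$ with $|\zeta|>|\alpha|$, and zeros elsewhere. Column $\alpha$ of $\Xi$ is $O_P(\delta^{K+1-|\alpha|}+n^{-1/2})$.

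We have $\delta/b_n\to0$, $\sqrt nb_n^{K+1}\to0$ and $\sqrt nb_n^K\to\infty$. Consequently

$$R^{-1}UR\to I,\qquad R^{-1}m\to0,\qquad n^{-1/2}R^{-1}\to0,\qquad\sqrt n\,\Xi R\to_P0.$$

For $z=O_P(1)$ and $\theta=\theta_0+h/\sqrt n\to_P\theta_0$, it follows that

$$v(\theta,z)=\xi_n+Gh+\Lambda\sqrt n(m-URz)+o_P(1+|h|).\tag{5.5}$$

Let $S_0(h)=(\xi_n+Gh)'\Pi(\xi_n+Gh)$, with minimizer $h^*=-(G'\Pi G)^{-1}G'\Pi\xi_n$. The vector $\sqrt n(m-URz)$ can be given any $O_P(1)$ value by a choice of $z=o_P(1)$. Hence $\min S\le S_0(h^*)+o_P(1)$.

At the minimizer $(\hat\theta,\hat z)$, both $\hat z$ and $v$ are therefore $O_P(1)$. This gives $\bar g(\hat\theta)\to_P0$, so $\hat\theta\to_P\theta_0$. Since $\Pi\Lambda=0$ and $G'\Pi G$ is nonsingular, (5.5) shows that $\hat h=\sqrt n(\hat\theta-\theta_0)=O_P(1)$. Since $\Omega^{-1}\ge\Pi$, it also shows that $\min S\ge S_0(\hat h)+o_P(1)$. Thus $\hat h=h^*+o_P(1)$. The variance formula follows from $\Pi\Omega\Pi=\Pi$. ∎

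### 5.3. Proofs of Theorem 3.4 and Corollary 3.5

The Riesz representation theorem, applied to $s+u\mapsto\dot\tau(s)$, gives

$$V_K=\sup_{s,u}\frac{\dot\tau(s)^2}{\|s+u\|^2}.\tag{5.6}$$

Here $s\in\mathcal T$, $u$ is a finite combination of the $D_\alpha$, $\alpha\in\mathcal A_K$, and $0/0=0$.

**Proof of (i).** Fix $s$, $u$, $\kappa$ and $\epsilon>0$, and suppose first that $s+u\ne0$. Let $Q_{n,z}$ have score $z(s+u)$. Such laws are obtained by normalizing $\chi_L(zZ_n(s+u))P$, with $L\to\infty$ slowly. They form a locally asymptotically normal family with information $\|s+u\|^2$.

We use the local asymptotic minimax theorem (Hájek, 1972; Le Cam and Yang, 2000) in the following form. There is a finite set $I_0\subset\mathbb R$ such that every sequence of randomized estimators $S_n$ satisfies

$$\liminf_n\max_{z\in I_0}E_{Q_{n,z}}\big[\kappa\wedge(S_n-z\dot\tau(s))^2\big]\ge E\Big[\kappa\wedge\frac{\dot\tau(s)^2N^2}{\|s+u\|^2}\Big]-\epsilon,$$

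where $N$ is standard normal.

Apply Lemma 5.3 with $A>\max_{I_0}|z|$. Take $S_n=\sqrt n\{\hat\tau_n(X+e)-\tau_0\}$, where $e$ is drawn from $\mu_{n,0}$. This randomization does not depend on $z$. By Lemma 5.3 (ii), the risk of $S_n$ under $Q_{n,z}$ is within $o(1)$ of the risk of $\hat\tau_n$ when $X\sim P_{n,zs}$ and, independently, $e\sim\mu_{n,z}$.

By Lemma 5.3 (i) and (3.1), these errors lie in $\mathcal E_n$ w.p.a.1. The last risk is therefore at most the supremum over $\mathcal E_n$ plus $o(1)$. Now let $\epsilon\to0$ and $\kappa\to\infty$.

If $s+u=0$ and $\dot\tau(s)\ne0$, the same argument applies with $Q_{n,z}=P$. Two distant values of $z$ then force a risk of at least $\kappa/2$. In both cases (5.6) completes the proof.

**Proof of (ii).** Let $\psi$ attain $V_K$. By Lemma 5.2, there are $f_k\in\mathcal K$ with $f_k\to\psi$. Put

$$\hat\tau_n=\tau_0+\frac1n\sum_t\{f_{k_n}(T^tY)-Ef_{k_n}\}.$$

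If $k_n\to\infty$ slowly enough, Lemma 5.1 and (3.1) give

$$\sup_{e\in\mathcal E_n}\big\|\sqrt n(\hat\tau_n-\tau_0)-Z_n(\psi)\big\|_2\to0.$$

By Le Cam's third lemma, the limit law under $P_{n,s}$ is $N(\langle\psi,s\rangle,\|\psi\|^2)=N(\dot\tau(s),V_K)$. ∎

**Proof of Corollary 3.5.** Write $g=g(\cdot,\theta_0)$. Lemma 6.2 supplies a local model with

$$\mathcal T=\{s:\langle g,s\rangle=-Gh\text{ for some }h\},\qquad\dot\tau(s)=\tau_\theta'h.$$

Any feasible $\psi$ is orthogonal to all $s\perp g$, so $\psi=-a'g$ for some $a$. The remaining constraints are $G'a=\tau_\theta$ and, by (5.2), $\Lambda'a=0$. If $G'\Pi G$ is nonsingular, the minimizer is $a=\Pi G(G'\Pi G)^{-1}\tau_\theta$. Attainment follows from Theorem 3.2 and Le Cam's third lemma. ∎

### 5.4. Proof of Theorem 4.1

We apply the proof of Theorem 3.4 to the IID process $\varepsilon$, which satisfies Assumptions 3.1 and 3.3. Two adjustments are needed. Both use the geometric decay of the coefficients of $A_{\theta_0}$ and its inverse.

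For the lower bound, adding $e$ to $\varepsilon$ adds $A_{\theta_0}(\mathsf L)e$ to $X$. The filtered errors still satisfy Lemma 5.3 (i), and filtering does not increase total variation distances.

For the upper bound, apply the inverse filter to $Y$, with zeros before date $1$. The result is $\varepsilon_t+\tilde e_t+\zeta_t$, where $\tilde e\in\mathcal E_n(Cn^{-\gamma})$ and $\sum_{t\ge1}E|\zeta_t|<\infty$. The term $\zeta$ changes a sample sum of any $f\in\mathcal L$ by $O_P(1)$, which is negligible.

It remains to compute (5.6). Here $D_\alpha=\prod_t\ell_{\alpha_t}(\varepsilon_t)$, with $\ell_0=1$ and $E\ell_k=0$ for $k\ge1$. Let $r_K$ be the residual from the $L^2(p)$ projection of $x$ on $\ell_1,\dots,\ell_{K-1}$. Then

$$\ell_1(\varepsilon_0)\{\varepsilon_{-j}-r_K(\varepsilon_{-j})\}\in\mathcal N_K.$$

By independence, $\ell_1(\varepsilon_0)r_K(\varepsilon_{-j})$ is uncorrelated with $D_\beta$ unless the dates of $\beta$ are exactly $\{-j,0\}$. In that case $|\beta|\le K$ forces $\beta_{-j}\le K-1$, and the correlation again vanishes. The projection of (4.1) on $\mathcal N_K^\perp$ is therefore

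$$\sum_j(h'c_j)\,\ell_1(\varepsilon_0)\,r_K(\varepsilon_{-j}).$$

Its squared norm is $\mathcal I\,Er_K^2\,h'\Gamma h$, and it is orthogonal to every function of $\varepsilon_0$ alone.

Differentiating $\int xp(x-a)dx=a$ gives $E[\varepsilon\ell_k(\varepsilon)]=1\{k=1\}$. Hence $Er_K^2=\sigma^2-B_{K-1}$, which proves the formula.

Let $\phi$ be the characteristic function of $\varepsilon$. The Fourier transform of $\ell_kp$ is $(i\omega)^k\phi(\omega)$, which also shows that the $\ell_k$ are linearly independent. If $r_K=0$, then $\phi'$ is a polynomial times $\phi$, so $\phi$ is the exponential of a polynomial. A characteristic function of this form is Gaussian (Marcinkiewicz, 1939). Conversely, for Gaussian $p$ the function $\ell_1$ is proportional to $x$, so $r_K=0$ for $K\ge2$. ∎

### 5.5. Proof of Theorem 4.2

**Proof of (i).** All statements are uniform in $\theta$ and $e$. Write $Y_{t+1}=\theta Y_t+\varepsilon_{t+1}+e'_{t+1}$, where $e'$ is deterministic and $|e_t'|\le2\delta$.

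1. Let $s_t=\operatorname{sgn}(Y_t)1\{|Y_t|>\frac14\log n\}$ and $\tilde\theta=\sum s_tY_{t+1}/\sum s_tY_t$. Whenever $\varepsilon_{t+1}>\frac12\log n+2\delta$, one of $s_t,s_{t+1}$ is nonzero. So the number of nonzero $s_t$ tends to infinity in probability. At these stopping times the variables $s_t\varepsilon_{t+1}$ are IID and centered, and their average tends to zero. Hence $|\tilde\theta-\theta|\le4(2\delta+1)/\log n$ w.p.a.1.

Round $\tilde\theta$ to a multiple $\theta'$ of $1/\log n$. W.p.a.1, $\theta'$ takes one of a bounded number of values, so we may treat it as a constant within $C/\log n$ of $\theta$. Then

$$Y_t-\theta'Y_{t-1}=\varepsilon_t+a_t,\qquad a_t=(\theta-\theta')X_{t-1}+e_t-\theta'e_{t-1},$$

and $a_t$ is determined by the past. Since $\max_t|X_t|\le C\log n$ w.p.a.1, there is a constant $\bar a$, depending only on $\Theta$ and $\delta$, such that $\max_t|a_t|\le\bar a$ w.p.a.1.

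2. Take $\vartheta$ from Lemma 6.3 (ii) for this $\bar a$, and let $k$ be the least integer with $\vartheta^k\le1/n$. Define the instrument and the estimator by

$$\iota_t=k^2r_k(Y_t-\theta'Y_{t-1}),\qquad\hat\theta_n=\frac{\sum_t\iota_tY_{t+1}}{\sum_t\iota_tY_t}.$$

In the analysis we may multiply $\iota_t$ by $1\{|a_t|\le\bar a\}$. The density of $\varepsilon+a$ is at most $e^{|a|}p$. By Lemma 6.3, $\iota_t$ then has conditional mean $O(k^2/n)$ and conditional second moment $O(k^2)$, given the past. Martingale variance bounds give

$$\sum_t\iota_t(\varepsilon_{t+1}+e_{t+1}')=O_P(k\sqrt n).$$

On $\{|a_t|\le\bar a\}$, the conditional mean of $\iota_tY_t$ is at least $2-o(1)-Ck^2|X_{t-1}|/n$. Also $E(\iota_tY_t)^2\le Ck^6$. Thus $\sum_t\iota_tY_t\ge n$ w.p.a.1, and $\hat\theta_n-\theta=O_P(k/\sqrt n)$.

**Proof of (ii).** Let $\bar\theta=\max_\Theta|\theta|$. Take $\eta\le\delta(1-\bar\theta)/4$ small enough for Lemma 6.3 (iii), and $k=\lfloor c_0\log n\rfloor$. Let $\nu_2$ be the measure of that lemma. Let $\nu_1$ put mass $k$ at $1/k$ and mass $-k$ at $0$. For small $c_0$, both have total variation at most $n^{1/10}$. The functions $\tilde\ell_i=\int p(\cdot-a)\nu_i(da)/p$ satisfy

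$$E\tilde\ell_1=0,\qquad\|\tilde\ell_1-\ell_1\|_2+\|\tilde\ell_2-x\|_2\le C/k.\tag{5.7}$$

Fix $\theta_0$ in the interior of $\Theta$, and put $\theta_1=\theta_0+c_1k/\sqrt n$. The stationary law of $X_0=\varepsilon_0+\theta X_{-1}$ is continuous in $\theta$ in total variation. At a cost of $o(1)$, we may therefore give $X_0$ its law at $\theta_0$ for all $\theta\in[\theta_0,\theta_1]$. Let $p_\theta$ be the resulting density of $(X_0,\dots,X_n)$.

For $1\le j<t\le n$, consider the sequence $e$ with $e_0=0$ whose increments $e_i-\theta e_{i-1}$ equal $a$ at $i=t$, equal $a'$ at $i=t-j$, and vanish otherwise. Let $N_\theta$ be the sum over $(j,t)$ of the images of $\theta^{j-1}\nu_1(da)\nu_2(da')$ under these maps. It has zero mass, and

$$\frac{\partial_\theta p_\theta-p_\theta*N_\theta}{p_\theta}=\sum_{t=1}^n\Big\{\ell_1(\varepsilon_t)X_{t-1}-\tilde\ell_1(\varepsilon_t)\sum_{j=1}^{t-1}\theta^{j-1}\tilde\ell_2(\varepsilon_{t-j})\Big\}.$$

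The summands are martingale differences. By (5.7), their $L^2$ norms are at most $C(1/k+\bar\theta^{\,t-1})$. Hence $\|\partial_\theta p_\theta-p_\theta*N_\theta\|_{TV}\le C\sqrt n/k$.

Let $N_\theta^\pm$ be formed in the same way from the positive and negative parts of each term. Let $\mu_\theta$ be compound Poisson with intensity

$$\int_\theta^{\theta_1}N_y^+\,dy+\int_{\theta_0}^\theta N_y^-\,dy.$$

Differentiating Fourier transforms in $\theta$ shows that

$$p_{\theta_1}*\mu_{\theta_1}-p_{\theta_0}*\mu_{\theta_0}=\int_{\theta_0}^{\theta_1}(\partial_\theta p_\theta-p_\theta*N_\theta)*\mu_\theta\,d\theta.$$

The norm of the left side is thus at most $Cc_1$, which is below $1/2$ for small $c_1$.

The number of Poisson points with an increment at a given date has mean at most $C(\theta_1-\theta_0)n^{1/5}\le n^{-1/4}$ for large $n$. W.p.a.1 no date has more than four, and then $\max_t|e_t|\le4\eta/(1-\bar\theta)\le\delta$. Any test between the two mixtures has error probabilities summing to at least $3/4$. This proves (ii).

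**Proof of (iii).** Let $f_\theta$ be the spectral density of $X$, and take $\theta_1=\theta_0+c_1/\log n$. Under $\theta_0$, use Gaussian errors with spectral density $(f_{\theta_1}-f_{\theta_0})^+$. Under $\theta_1$, use $(f_{\theta_1}-f_{\theta_0})^-$. The two laws of $Y$ coincide. The error variances are at most $Cc_1/\log n$, so for small $c_1$ the errors are bounded by $\delta$ w.p.a.1. ∎

## 6. Auxiliary Lemmas

**Lemma 6.1.** *Suppose that Assumptions 3.1 and 3.3 hold. There are $F_\beta\in\mathcal L$ with $\lambda_\alpha(F_\beta)=1\{\alpha=\beta\}$ for $\alpha,\beta\in\mathcal A_K$, such that for all finitely supported $c$,*

$$\Big\|\sum_{\alpha\in\mathcal A_K}c_\alpha F_\alpha\Big\|^2+\Big\|\sum_{\alpha\in\mathcal A_K}c_\alpha D_\alpha\Big\|^2\le C\sum_\alpha c_\alpha^2.\tag{6.1}$$

**Proof.** 1. We construct bounded analogues of the Appell polynomials. Let $\varphi(\omega)=Ee^{i\omega\cdot X}$. By stationarity there is $\epsilon>0$ such that $|\varphi(\omega)|\ge1/2$ whenever $\omega$ has at most $K$ nonzero coordinates, each in $[-\epsilon,\epsilon]$.

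For $1\le j\le K$, solve a Vandermonde system to obtain a finitely supported complex measure $\varsigma_j$ on $[-\epsilon,\epsilon]$ with

$$\int(iv)^k\varsigma_j(dv)=1\{k=j\},\qquad0\le k\le K.$$

Averaging $\varsigma_j$ with its reflected conjugate preserves these identities and makes the following function real. For $2\le|\beta|\le K$, put

$$F_\beta(x)=\int\frac{e^{i\omega\cdot x}}{\varphi(\omega)}\prod_{c:\,\beta_c>0}\varsigma_{\beta_c}(d\omega_c),$$

where $c$ indexes coordinates and all other coordinates of $\omega$ are zero. Then $F_\beta\in\mathcal L$, and $E\partial^\alpha F_\beta=1\{\alpha=\beta\}$ for $|\alpha|\le K$. In particular $EF_\beta=0$, and the stated biorthogonality holds.

2. Let $U$ stand for $F$ or $D$. By the Schur test, (6.1) follows from

$$\sup_\alpha\sum_\beta|EU_\alpha U_\beta|<\infty,\tag{6.2}$$

where $\alpha,\beta$ range over all multi-indices of orders $2,\dots,K$. Let $H$ be the Hausdorff distance between their sets of dates. For given $\alpha$, at most $C(1+H)^K$ multi-indices $\beta$ lie within distance $H$. The norms $\|U_\alpha\|_4$ are uniformly bounded; for $D$ this follows from Hölder's inequality. It therefore suffices to show that $|EU_\alpha U_\beta|$ decays faster than every power of $H$.

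By symmetry, assume that some date $t$ of $\alpha$ is at distance $H>0$ from the dates of $\beta$. Starting from $\{t\}$, repeatedly add dates of $\alpha$ at distance less than $H/K$ from those already chosen. At most $K-1$ dates are added. The resulting set $S$ thus spans an interval whose distance from all other dates of $\alpha$, and from all dates of $\beta$, is at least $H/K$.

3. Suppose that $H/K>q$, and let $\alpha_S$ be the part of $\alpha$ on $S$. No factor of $\varrho_a$ involves both a date in $S$ and another date of $\alpha$ or $\beta$. Hence $D_\alpha=D_{\alpha_S}D_{\alpha-\alpha_S}$, and $h=D_{\alpha-\alpha_S}D_\beta$ does not depend on $(x_t)_{t\in S}$. For $a$ supported on $S$, we therefore have $E[\varrho_ah]=Eh$. Differentiating gives $ED_\alpha D_\beta=0$.

4. The expectation $EF_\alpha F_\beta$ is the integral of $\varphi(\omega+\omega')/\{\varphi(\omega)\varphi(\omega')\}$ against the two product measures. Let $\omega_S$ be the part of $\omega$ on $S$. Applying the mixing inequality on each side of $S$ gives, for every $r$,

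$$\varphi(\omega+\omega')=\varphi(\omega_S)\,\varphi(\omega-\omega_S+\omega')+O(H^{-r}).$$

The same holds with $\omega'=0$. The integrand is thus within $O(H^{-r})$ of a function that does not depend on $\omega_S$. That function integrates to zero, since each $\varsigma_j$ has zero mass. This proves (6.2). ∎

The next construction follows the regeneration method of Sueishi (2026). We include it to allow lags in $g$ and general scores.

**Lemma 6.2.** *Suppose that Assumptions 3.1 and 3.2 hold and $\langle g(\cdot,\theta_0),s\rangle=-Gh$. For large $n$ there are stationary ergodic laws that satisfy (1.2) at $\theta_n=\theta_0+h/\sqrt n$, and whose marginals on dates $1,\dots,n$ have score $s$.*

**Proof.** Fix an integer $J$ and a level $L$, and put $N=Jn$. For $|c|\le1$, let $s_c=s+c'g(\cdot,\theta_0)$, and take $Z_N(s_c)$ to be affine in $c$. Tilt the law of $(X_1,\dots,X_N)$ by the normalized density

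$$\rho_c\propto\chi\big(\sqrt JZ_N(s_c)-\tfrac J2\|s_c\|^2\big).$$

Concatenate independent copies of this block, and place the origin uniformly within a block. The resulting law $Q_c$ is stationary and ergodic.

Windows that cross a junction contribute $O(1/N)$ to the mean of $g$, because $\rho_c$ is bounded and the envelope is additive. The central limit theorem and the ergodic theorem then give, uniformly in $c$,

$$\sqrt n\,E_{Q_c}g(\cdot,\theta_n)=J^{-1/2}E[\rho_cZ_N(g)]+Gh+o(1)\ \to\ \Omega c+\epsilon_L(c).$$

Here $\sup_c|\epsilon_L(c)|\to0$ as $L\to\infty$, since the untruncated Gaussian tilt gives $\langle g,s_c\rangle+Gh=\Omega c$. Apply Brouwer's theorem to $c\mapsto c-\Omega^{-1}\sqrt nE_{Q_c}g(\cdot,\theta_n)$. For large $L$ and $n$ it yields a point $c_n$ at which the moment restriction holds exactly, and $\limsup_n|c_n|\to0$ as $L\to\infty$.

With probability at least $1-1/J$, the dates $1,\dots,n$ lie within one block. Fix any such sequence of positions, and approximate $s$ by $f\in\mathcal L$. After dropping $\lceil\log n\rceil$ terms on either side of the sample, the exponent splits into three asymptotically independent Gaussian parts $W_-$, $W$ and $W_+$. They come from the dates before, within and after the sample, and each has limiting mean equal to minus half its variance.

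As in (5.1), $\rho_{c_n}$ is then close in $L^1$ to $\chi(W_-)\chi(W)\chi(W_+)$. By mixing, uniformly over events $B$ determined by the sample,

$$E[\chi(W_-)\chi(W)1_B\,\chi(W_+)]=E\chi(W_-)\,E[\chi(W)1_B]\,E\chi(W_+)+o(1).$$

The two outer factors tend to one as $n\to\infty$ and then $L\to\infty$. So the sample marginal of $Q_{c_n}$ is asymptotically within $2/J+o_L(1)$ of a law with score $s$. Letting $J$ and $L=L(J)$ grow slowly with $n$ completes the proof. ∎

Part (iii) of the last lemma uses moment matching, as in Lepski, Nemirovski, and Spokoiny (1999).

**Lemma 6.3.** *Let $p$ be standard logistic, and let $r_k$ be as in Section 5.4.*

**(i)** *$\|r_k\|_2\le2/k$ and $\|r_k\|_4\le Ck$.*

**(ii)** *For each $\bar a$ there is $\vartheta\in(0,1)$ such that, uniformly over $|a|\le\bar a$,*

$$|Er_k(\varepsilon+a)|\le C\vartheta^k,\qquad k^2E[\varepsilon\,r_k(\varepsilon+a)]\to e^a+e^{-a}.$$

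**(iii)** *For all sufficiently small $\eta>0$ there is a signed measure $\nu$ on $[-\eta,\eta]$ with $\|\nu\|_{TV}\le(C/\eta)^k$ and $\|\int p(\cdot-a)\nu(da)/p-x\|_2\le C/k$.*

**Proof of (i).** Change variables to $u=1/(1+e^x)$, which is uniform on $(0,1)$. Then $x=\log(1-u)-\log u$. With $z=1-e^a$,

$$w_a(u):=\frac{p(x-a)}{p(x)}=\frac{1-z}{(1-zu)^2}.\tag{6.3}$$

It follows that $\ell_j$ is a centered polynomial in $u$ of degree $j$. So $r_k$ is the residual of $x$ from the polynomials of degree less than $k$.

In the orthonormal Legendre basis, $-\log u$ has coefficients $\sqrt{2j+1}/\{j(j+1)\}$ for $j\ge1$. Those of $\log(1-u)$ are the same multiplied by $(-1)^{j+1}$. Each of the two residuals therefore has squared norm

$$\sum_{j\ge k}\{j^{-2}-(j+1)^{-2}\}=k^{-2}.$$

Their inner product is an alternating series of size $O(k^{-3})$. This gives the $L^2$ bound. The $L^4$ bound holds because a polynomial of degree less than $k$ has supremum at most $k$ times its $L^2$ norm.

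**Proof of (ii).** The functions $w_a$, $|a|\le\bar a$, are analytic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. They are thus within $C\vartheta^k$ of polynomials of degree less than $k$. This proves the first claim.

For the second, write

$$x\,w_a(u)=-e^a\log u+e^{-a}\log(1-u)+h_a(u).$$

The functions $h_a$ form a compact subset of the Sobolev space $H^1(0,1)$. Their Legendre coefficients satisfy $\sum_jj(j+1)\hat h_{a,j}^2=\int u(1-u)h_a'^2\,du$. Their distance from the polynomials of degree less than $k$ is therefore $o(1/k)$, uniformly in $a$. By the computations in (i), $k^2\int r_k\,x\,w_a\,du\to e^a+e^{-a}$. The integral equals $E[(\varepsilon+a)r_k(\varepsilon+a)]$, so the first claim completes the argument.

**Proof of (iii).** Write $x-r_k=\sum_{j<k}d_ju^j$. This polynomial has bounded $L^2$ norm, so $|d_j|\le C^k$. A polynomial of degree at most $2k$ that is bounded by one on $[-\eta/2,\eta/2]$ has $j$-th coefficient at most $C^k(2/\eta)^j$. By the Hahn–Banach theorem, there is a signed measure $\tilde\nu$ on that interval with $\|\tilde\nu\|_{TV}\le(C/\eta)^k$ and

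$$\int z^j\,d\tilde\nu=\frac{d_j}{j+1}\quad(j<k),\qquad\int z^j\,d\tilde\nu=0\quad(k\le j\le2k).$$

The constant $C$ does not depend on $\eta$. Let $\nu$ be the image of $(1-z)^{-1}\tilde\nu(dz)$ under $a=\log(1-z)$. By (6.3),

$$\int w_a\,\nu(da)=\sum_{j\ge0}(j+1)u^j\int z^j\,d\tilde\nu.$$

This differs from $x-r_k$ by at most $(C/\eta)^k\sum_{j>2k}(j+1)(\eta/2)^j\le C(C\eta)^k$, which is $O(1/k)$ for small $\eta$. ∎
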